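# DIVERGENCE OF WEIGHTS UNDER DISCRETE-TIME BACKPROPAGATION IS UNDECIDABLE, EVEN FOR ONE NEURON

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study backpropagation for a single tanh neuron, with square error, a constant learning rate and exact arithmetic. For a certain fixed rational training set, no algorithm can tell from the initial weights whether the weights will stay bounded or diverge logarithmically. This holds for on-line learning in a fixed cyclic order, with a learning rate below any prescribed fraction of the usual stability limit (the training set depends on the fraction). It also holds for batch learning, at a rate that is not small. In the batch case, with the training set and rate as input, convergence is undecidable even from uniformly random initial weights.

## 1 Introduction

Anyone who trains a neural net must decide when to stop. Sontag [So88] warned that weights which seem to have settled may in fact be growing like $\log t$. He proposed to detect this by monitoring $t[w(t+1)-w(t)]$, and asked whether such a "log rule" would allow the outcome of learning to be extrapolated from a limited run.

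Much has since been proved in the positive direction. For linear classifiers with exponentially tailed losses on separable data, the weights grow logarithmically in a direction computable from the data [SHNGS18]. Convergence in direction extends to homogeneous nets that have fitted their data [JT20]. It was recently established for gradient trajectories of all potentials definable in an o-minimal structure [DJK26], a class that includes the errors of tanh nets.

We show that for the discrete algorithm, extrapolation is impossible in principle. The training of one neuron on one fixed training set can simulate a universal computer. If the computation halts, a weight diverges in exact agreement with the log rule. Otherwise the weights stay bounded forever. Both behaviors occur on open sets of initial weights, and for an open interval of learning rates.

The closest earlier result that we know is that of Chatziafratis, Roughgarden and Wang [CRW19], who encoded polynomial-space computations in on-line gradient descent. Their learning problem grows with the memory of the computation, whereas ours is fixed and has unbounded memory. Turing universality is known for closed-form analytic maps involving the sine [KM99], sigmoidal recurrent nets [KS96], learning in games [AFP23], and gradient flows of specially constructed potentials [CMP23].

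The difficulty here is that a choice of training examples only *approximates* a desired map, and only on a compact set. Errors of fixed size must therefore be kept from corrupting an unbounded memory. We store information in the logarithms of very small weights, which act as timers. The timers run at slightly wrong speeds, but symmetries of the training set force certain speeds to be exactly equal. These equalities turn out to suffice for exact counting.

Several ingredients are borrowed. Timers made of exponentially small numbers appear in [KS96], and computation by piecewise constant rates in [AMP95]. That symmetry makes heteroclinic connections robust is the theme of [GH88]; see [AP13] for the realization of graphs by such connections. We also use the classical commutator formula for flows and a standard density argument for ridge functions (cf. [LLPS93]).

## 2 The prediction problem

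A training set is a finite list of pairs $(u^i,y^i)\in\mathbb Q^m\times\{\pm1\}$, with repetitions allowed. As in [So88], replacing $u^i$ by $y^iu^i$ makes all targets equal to $1$. The error of the weight vector $x$ is then
$$E(x)=\sum_{i=1}^n\ell(u^i\cdot x),\qquad \ell(s)=(\tanh s-1)^2 .$$
There are two usual forms of the algorithm with learning rate $\eta$.

- *Batch:* $x(t+1)=x(t)-\eta\nabla E(x(t))$.
- *On-line:* $x(t+1)$ is obtained from $x(t)$ by applying $x\mapsto x-\eta\,\ell'(u^i\cdot x)u^i$ for $i=1,\dots,n$ in turn.

Let $L$ be the largest eigenvalue of $\sum_i u^i(u^i)^{\mathsf T}$. Up to an absolute constant, it bounds the Hessian of $E$ and of every partial sum of $E$. So the learning rate is small when $\eta L$ is small.

By Minsky's theorem [Mi67], there is a two-counter machine $\mathcal M$ for which
$$H=\{\nu\in\mathbb N:\ \mathcal M\text{ halts when started with counters }(\nu,0)\}$$
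is undecidable. We fix such a machine.

**Theorem 1.** *For each form of the algorithm there are a training set, a coordinate $w$ of $x$, a number $\gamma>0$ and a nonempty open interval $I$ of learning rates with the following property. For each rational $\eta\in I$ there is a computable sequence of nonempty open cubes $C_\nu$, with rational vertices, such that for all $x(0)\in C_\nu$:*

*(a) If $\nu\notin H$, then $x(t)$ is bounded and does not converge, and $w(t)<0$ for all $t$.*

*(b) If $\nu\in H$, then $w(t)=\frac\gamma4\log t+O(1)$ and $t[w(t+1)-w(t)]\to\frac\gamma4$, while all other weights converge.*

*In the on-line case, given $\varepsilon>0$, the training set can be chosen so that $\eta L\le\varepsilon$ on $I$.*

The cubes are extremely small. If the input $\nu$ is put in the training set instead, no special initial weights are needed.

**Theorem 2.** *There are an integer $m$ and an algorithm which, given $\nu$, produces a training set in dimension $m$ and a rational $\eta$ with the following property. Batch learning from $x(0)$ uniformly distributed in $[0,1]^m$ converges with probability at least $.99$ if $\nu\in H$, and at most $.01$ otherwise.*

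In the batch results the learning rate is not small. It cannot be, since for small $\eta L$ every bounded batch trajectory converges [AMA05].

## 3 Counting with inexact timers

A *timer automaton* has a finite set $Q$ of states, a finite set $J$ of timers, and nonzero rates $r(q,j)$. Timer $j$ *runs* in state $q$ if $r(q,j)<0$. In that case there is a successor state $q\cdot j$, in which $j$ does not run. A finite group $\Gamma$ permutes $Q$ and $J$, preserving rates and successors.

We operate the automaton with perturbed rates $\tilde r$, still $\Gamma$-invariant, and with an error bound $\Delta\ge1$. A configuration consists of a state $q$ and *levels* $c_i\ge0$, $i\in J$. It is *clear* for a running timer $j$ if
$$T:=c_j/|\tilde r(q,j)|\ge\Delta\quad\text{and}\quad c_i+\tilde r(q,i)T\ge\Delta\ \text{ for all } i\ne j .$$
Then $j$ *fires*, after a *phase* of duration $T$. The next state is $q\cdot j$, and the next levels may be any nonnegative numbers with
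$$|c_i'-c_i-\tilde r(q,i)T|\le\Delta. \tag{1}$$

**Lemma 1.** *There are a timer automaton, with $\Gamma$-fixed states* start *and* halt, *and a number $\delta_0>0$, with the following property. Suppose $|\tilde r-r|\le\delta_0$. There is a number $\mu$ near $16$, a fixed rational function of $\tilde r$, such that from $\Delta$ and any rational $\hat\mu$ within $1\%$ of $\mu^\nu$ one can compute rational levels $c_j^0\ge1$ for which the following holds. Every run from* start *with $|c_j-c^0_j|\le1$ has only clear configurations before* halt, *and it reaches* halt *if and only if $\nu\in H$.*

**Proof.** *The program.* For each counter $k=1,2$ there will be three routines $A_k,B_k,Z_k$. The sequences $A_kB_k$, $B_kA_k$ and $B_kB_k$, executed from left to right, will add $1$, $-1$ and $0$ to the counter. The routine $Z_k$ will return the bit $0$ if the counter is zero and $1$ otherwise.

In each step of $\mathcal M$ we apply to each counter the appropriate pair, then $B_kB_k$, then $Z_k$. We begin with a step that adds $0$ to both counters. This gives a finite program in which each instruction $\iota$ calls one routine. The next instruction depends only on $\iota$ and the returned bit.

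*The automaton.* Each counter has a *data triple* and a *scratch triple* of timers. Each instruction has an *address* timer. There is also a *pacing* timer for each pair $\pi=(\pi_1,\pi_2)$, where $\pi_k$ is a bijection from data triple $k$ to scratch triple $k$.

The group $\Gamma$ is the product of the symmetric groups of the four triples. It acts on the pairs $\pi$ by composition and fixes the address timers.

The states are listed below. Unlisted rates equal $+1$, and running timers have rate $-1$ unless stated otherwise.

1. $\mathrm{Set}(\iota)$. The pacing timers run at a small rate $-\varepsilon_0$. Address timers other than $\iota$ have rate $2$. When $\pi$ fires, go to $\mathrm{Wait}(S,\pi)$, where $S$ is the routine called by $\iota$.
2. $\mathrm{Wait}(S,\pi)$. Data triple $k$ runs if $S$ is $A_k$ or $B_k$, and scratch triple $k$ runs if $S=Z_k$. Pacing timers other than $\pi$ have rate $2$. When $j$ fires, go to $(S,\pi,\{j\})$ or to $(Z_k,j)$, respectively.
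3. $(S,\pi,X)$, where $S\in\{A_k,B_k\}$ and $X$ consists of one or two members of data triple $k$. The other members run. Those in $X$ have rate $1600$ if $S=A_k$ and $|X|=1$, and rate $100$ otherwise. The scratch timers in $\pi_k(X)$ have rate $2$. A timer that fires joins $X$, and the third firing leads to $\mathrm{Read}(0)$.
4. $(Z_k,j)$. The other two members of scratch triple $k$ run. When $j'$ fires, go to $(Z_k,j,j')$.
5. $(Z_k,j,j')$. The two members other than $j'$ run. Go to $\mathrm{Read}(0)$ if $j$ fires, and to $\mathrm{Read}(1)$ otherwise.
6. $\mathrm{Read}(0)$ and $\mathrm{Read}(1)$. The address timers run. When $\iota$ fires, go to the Set state of the instruction determined by $\iota$ and the bit, or to *halt*.

All rates in *halt* are $1$, and *start* is the first Set state. While a routine executes, the calling instruction is remembered only in the address levels. Hence every call of a routine meets the same perturbed rates.

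*Flow of control.* Label each triple $0,1,2$. We claim that on entry to each Set state the following holds. If $p$ is the level of the pacing timer $\pi=\mathrm{id}$, then the other pacing levels are at least $1.2p$ and all levels are at most $2p$. Here $p$ is large compared with $\Delta$.

Suppose this is so. The Set phase lasts $T\approx p/\varepsilon_0$. The stabilizer of a Set, Wait or Read state acts transitively on each triple. So in these states the members of a triple have exactly equal rates, and their differences change by $O(\Delta)$.

It follows that the phases of types 3–5 last $O(p)$; we check below that these and the Wait phase are clear. Choose $\varepsilon_0$ small and then $\delta_0\ll\varepsilon_0$. Up to errors $O(p+\delta_0T)\le T/100$, the levels are as follows.

| after | pacing id | other pacing | address $\iota$ | other addresses | active triple | other triples |
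|---|---|---|---|---|---|---|
| Set | $0$ | $0$ | $T$ | $2T$ | $T$ | $T$ |
| types 2–5 | $T$ | $2T$ | $2T$ | $3T$ | $0$ | $2T$ |
| Read | $3T$ | $4T$ | $0$ | $T$ | $2T$ | $4T$ |

Thus the Set and Read phases are clear, the correct address fires, and the claim persists.

*Arithmetic.* Fix $k$. Let $d_1=c_1-c_0$ and $d_2=c_2-c_1$ be the differences in the data triple, and let $s_1,s_2$ be those in the scratch triple. We omit additive errors $O(\Delta)$ for the moment.

By transitivity of stabilizers, the routines of the other counter preserve $d$ and $s$. Also $Z_k$ preserves $d$, because states of types 4 and 5 do not record $\pi$.

Consider $S\in\{A_k,B_k\}$. The states $(S,\pi,X)$ with $|X|=i$ form one orbit. In each of them, two data timers on the same side of $X$ have equal rates, and so do their scratch partners. Let $\kappa_{S,i}$ be the perturbed rate inside $X$ divided by the absolute value of the rate outside $X$.

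Suppose $d_1,d_2>0$, so that the firing order is $0,1,2$. The phase with $X=\{0\}$ turns $d_1$ into $-\kappa_{S,1}d_1$ and preserves $d_2$. The next phase turns $d_2$ into $-\kappa_{S,2}d_2$ and preserves $d_1$. For negative differences the firing order is reversed. Hence
$$
(d_1,d_2)\mapsto
\begin{cases}
(-\kappa_{S,1}d_1,\,-\kappa_{S,2}d_2)&\text{if } d_1,d_2>0,\\
(-\kappa_{S,2}d_1,\,-\kappa_{S,1}d_2)&\text{if } d_1,d_2<0,
\end{cases}
\qquad s_i\mapsto s_i-(1+O(\delta_0))d_i. \tag{2}
$$

Starting from positive differences, $A_kB_k$ therefore multiplies $d_1/d_2$ by
$$\mu_k=\frac{\kappa_{A_k,1}\,\kappa_{B_k,2}}{\kappa_{A_k,2}\,\kappa_{B_k,1}}\approx16 .$$
Likewise $B_kA_k$ divides the ratio by exactly $\mu_k$, and $B_kB_k$ preserves it. We represent a counter value $N$ by $d_1/d_2=\mu_k^N/4$, to within $2\%$.

*The test.* Suppose $|s_i|\le|d_i|$. By (2), after $A_k$ or $B_k$ we have $|s_i|\le.03|d_i|$. So the last $B_k$ before a test leaves $s_i$ within $4\%$ of the value that $|d_i|$ had before that call. Consequently $s_1,s_2>0$, with $s_1/s_2\le1/3$ if $N=0$ and $s_1/s_2\ge3$ if $N>0$.

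In $Z_k$, timers $0$ and $1$ fire in that order. Timers $0$ and $2$ then race from levels close to $s_1$ and $s_2$, so the correct bit is returned. The final levels are approximately $(0,s_1,s_2-s_1)$ in the first case and $(s_1-s_2,s_2,0)$ in the second. Neither $|s_i|$ more than doubles, so $|s_i|\le|d_i|$ is maintained.

*Initial levels and errors.* Put $\mu=\mu_1$, and let $D$ be a large multiple of $\lceil\Delta\rceil$. Give the data triples the levels $(1,\,1+D\hat\mu,\,1+D\hat\mu+4D)$ and $(1,\,1+D,\,1+5D)$. Give the pacing timer id the level $10D\hat\mu$, the other pacing timers $15D\hat\mu$, and all remaining timers the level $1$.

A step of $\mathcal M$ takes a bounded number of phases and more than doubles every $d_i$. The omitted errors therefore have total relative size $O(\Delta/D)$. All durations and margins in phases of types 2–5 are at least a constant times $D$. For $D/\Delta$ large, these phases are clear and the $2\%$ tolerance holds throughout. ∎

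## 4 Small weights as timers

We next build a vector field all of whose symmetric approximations execute the automaton. Use coordinates $v=(a,z,b)\in\mathbb R^Q\times\mathbb R^J\times\mathbb R$. State $q$ will correspond to $a$ near the basis vector $e_q$. The levels will be $c_j=-\log z_j$, and $b$ will stay near $1$. Let $G$ be the finite group generated by $\Gamma$ and the reflections $\rho_j:z_j\mapsto-z_j$.

### The connections

Let $\chi,\psi,\phi$ be smooth functions that increase strictly from $0$ to $1$ on $[.8,.9]$, $[.1,.2]$ and $[3,4]$ respectively, and are constant on either side. Put
$$U_q=-\tfrac12|a-e_q|^2-\tfrac12\sum_jr(q,j)z_j^2,$$
$$V=\sum_q\chi(a_q)\nabla U_q+\sum_{(q,j)}\psi(a_q)\phi(|z_j|)\nabla(a_{q\cdot j}-a_q).$$
Here and below, sums over $(q,j)$ extend over the pairs in which $j$ runs in $q$.

Consider the trajectory of $V$ from $a=e_q$, $z=e_j$. It has $a=(1-s)e_q+se_{q\cdot j}$ and $z_i=0$ for $i\neq j$, with
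$$\dot s=-s\chi(1-s)+(1-s)\chi(s)+\psi(1-s)\phi(z_j).$$
While $s\le.8$, the variable $z_j$ is nondecreasing, and it passes $3$.

We cannot have $s\le.8$ forever. If $\int\chi(1-s)\,dt=\infty$, then eventually $\phi(z_j)=1$ and $\dot s\ge.8$. If the integral is finite, the last term again makes $s$ unbounded.

Once $s>.8$, we get $s\to1$ and $z_j\to0$. So this *connection* tends to $(e_{q\cdot j},0)$. Let $\mathcal N$ be the compact set formed by the connections, their mirror images, and the sets $\{e_q\}\times[-1,1]^J$.

We now express $V$ through invariant functions. Near $\mathcal N$ at most one $a_q$ exceeds $.6$, and at most one pair $(q,j)$ has both $a_q>.05$ and $|z_j|>2$. Take cutoffs $\tilde\chi,\hat\chi,\tilde\psi,\tilde\phi$ that rise from $0$ to $1$ on $[.6,.7]$, $[.9,.95]$, $[.05,.1]$ and $[2,3]$. Set
$$g_0=\sum_q\tilde\chi(a_q)U_q,\qquad f_1=\sum_q\chi(a_q)-1,\qquad g_1=\Big(1-\sum_q\hat\chi(a_q)\Big)g_0,$$
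$$f_2=\sum_{(q,j)}\psi(a_q)\phi(|z_j|),\qquad g_2=\sum_{(q,j)}\tilde\psi(a_q)\tilde\phi(|z_j|)(a_{q\cdot j}-a_q).$$
These functions are $G$-invariant, and $V=\nabla g_0+f_1\nabla g_1+f_2\nabla g_2$ near $\mathcal N$. For $i=1,2$ define
$$P_i=(b-1)f_i,\qquad P_i^*=\tfrac12(b-1)g_i,\qquad P_0=g_0+\tfrac12(f_1g_1+f_2g_2)-\tfrac12(b-1)^2,$$
$$W=\nabla P_0+\sum_{i=1,2}\big(\nabla^2P_i^*\,\nabla P_i-\nabla^2P_i\,\nabla P_i^*\big). \tag{3}$$

On $b=1$ the $i$th summand is $\frac12(f_i\nabla g_i-g_i\nabla f_i)$. So $W=(V,0)$ on $b=1$ near $\mathcal N$. Near $\{e_q\}\times[-1,1]^J\times\{1\}$, the functions $P_i$ and $P_i^*$ vanish for $i=1,2$, and $W$ is the affine field $\nabla(U_q-\frac12(b-1)^2)$.

### The weight that will diverge

We adapt the two-example error function of [So88]. Let
$$\Psi(\omega,\sigma)=M\ell(\omega+\sigma)+\ell(-3\omega).$$
Then $-\partial_\omega\Psi=M|\ell'(\omega+\sigma)|-3|\ell'(-3\omega)|$. Since $(\log|\ell'|)'=-1-3\tanh$, the logarithm of the ratio of these two terms has $\omega$-derivative
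$$-4-3\tanh(\omega+\sigma)+9\tanh3\omega .$$
This is less than $-1$ for $\omega\le0$ and tends to $2$ as $\omega\to\infty$. We may therefore fix an integer $M$ such that
$$M|\ell'(\omega+\sigma)|\ge6|\ell'(-3\omega)|\qquad(\omega\in\mathbb R,\ |\sigma|\le1). \tag{4}$$

For a large integer $\sigma_0$, the ratio is less than $1$ at $(0,\sigma_0)$. So $\Psi(\cdot,\sigma_0)$ has a nondegenerate local minimum $\omega_*<0$. Let $\sigma(v)=\sigma_0(b-a_{\rm halt})$. This invariant linear form equals $\sigma_0$ on every connection that does not lead to *halt*, and it equals $0$ at *halt*.

### Robustness

Fix a compact invariant rational box $\mathcal K\subset\{b>0\}$ with $\mathcal N\times\{1\}$ in its interior. The $z_j$-component of $W$ is odd in $z_j$, so it equals $-r_j(v)z_j$ with $r_j$ smooth. Fix $\Lambda\ge1+\max_{j}\max_{\mathcal K}|r_j|$.

We allow auxiliary variables $\xi$ in any Euclidean space on which $G$ acts orthogonally, and put
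$$\widehat W(v,\omega,\xi)=\big(W(v),\ -\partial_\omega\Psi(\omega,\sigma(v)),\ -\Lambda\xi\big).$$
Call a smooth map $F$ on $\mathcal K\times\mathbb R\times\{|\xi|\le\varrho\}$ *admissible* if it commutes with $G$, its $\xi$-component has norm less than $\varrho$, and
$$F=\mathrm{id}+\tau(\widehat W+R),\qquad 0<\tau\le\delta,\qquad\|R\|_{C^1}\le\delta .$$
Derivatives are measured in operator norm. The small constant $\delta$ will not depend on $\varrho$ or on the space of the $\xi$'s.

Choose small constants $\alpha\ll\alpha'<|\omega_*|$. The *box* $\mathcal B_q$ is given by
$$|(a-e_q,\,b-1)|\le\alpha,\qquad |z_j|\le1\ \ (j\in J),\qquad|\omega-\omega_*|\le\alpha'.$$
For $q=$ *halt* the last condition is dropped, and we arrange that $|\sigma|\le\frac12$ in that box.

Write $\xi_j=(\xi-\rho_j\xi)/2$. A point *represents* the configuration $(q,c)$ if it lies in $\mathcal B_q$ and $|\xi_j|\le z_j=e^{-c_j}$ for all $j$.

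**Lemma 2.** *For $\delta$ small, each admissible $F$ has $\Gamma$-invariant rates $\tilde r$, with $|\tilde r-r|\le\delta_0$, and a constant $\Delta$ such that the following holds. If a point represents a clear configuration, some later iterate represents a next configuration, as in (1). In between, $(v,\omega)$ stays in the box or within $\alpha$ of the corresponding trajectory of $\widehat W$.*

*The constant $\Delta$ depends only on $\tau$ and on a bound for the second derivatives of $F$. Given these, $\tilde r$ is Lipschitz in $F$ for the $C^1$ norm. It is computable if $\tau$, $F$ and $DF$ are.*

**Proof.** *Cones.* The $\rho_j$-odd part of a point is $(z_j,\xi_j)$. Since $R$ is equivariant, its odd part has norm at most $\delta|(z_j,\xi_j)|$. If $|\xi_j|\le z_j$, the next values therefore satisfy
$$|z_j'-(1-\tau r_j(v))z_j|\le2\tau\delta z_j,\qquad|\xi_j'|\le(1-\Lambda\tau+2\tau\delta)z_j\le z_j'. \tag{5}$$
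So the conditions $|\xi_j|\le z_j$ persist, and each level changes by $O(\tau)$ per iteration.

*Rates.* Let $q\ne$ *halt* and $Y=(a,b,\omega,\xi)$. In $\mathcal B_q$, the map $F$ preserves the constraints on $Y$. It also contracts $Y$ by a factor $1-\theta\tau$, with $\theta>0$ fixed, in a norm that gives $\omega$ a sufficiently small fixed weight.

Among the points of $\mathcal B_q$ fixed by all the reflections, $F$ thus has a unique fixed point $p_q$. By uniqueness, $p_{gq}=gp_q$ for $g\in\Gamma$.

The derivative $DF(p_q)$ preserves the $\rho_j$-odd subspace. On that subspace, $(DF-I)/\tau$ is within $\delta$ of $\mathrm{diag}(-r(q,j),-\Lambda I)$. So $DF(p_q)$ has there a simple dominant eigenvalue, which we write as $e^{-\tau\tilde r(q,j)}$, and $\tilde r=r+O(\delta)$. Its left eigenvector has the form $\lambda=z_j+O(\delta)\cdot\xi_j$.

Conjugation by $\Gamma$ shows that $\tilde r$ is invariant. The Lipschitz and computability claims hold because $p_q$ is the fixed point of a contraction and the eigenvalue is simple. For *halt* we put $\tilde r=r$.

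*A stay in a box.* By (5), each $z_j$ grows or decays geometrically while the orbit is in $\mathcal B_q$. So $\sum_t|z(t)|$ is bounded independently of the length of the stay. Since $Y$ is contracted, the same is true of $\sum_t\epsilon_t$, where $\epsilon_t$ is the distance to $p_q$.

Integrate $DF$ along the segment joining a point to its $\rho_j$-image. As $z_j/2\le\lambda\le2z_j$, this gives
$$\lambda(t+1)=e^{-\tau\tilde r(q,j)}\lambda(t)\,(1+O(\epsilon_t)).$$
The ratios $\lambda(t+1)/\lambda(t)$ are bounded below, so we may take logarithms and sum. Up to and including the time of exit,
$$c_j(t)=c_j(0)+\tilde r(q,j)\tau t+O(1).$$
The constant depends only on $\tau$ and the second derivatives of $F$.

*A transition.* Take $\Delta$ large, and start from a configuration that is clear for $j$. The orbit then leaves the box through $z_j=1$, when $\tau t=T+O(1)$. At that moment the other $z_i$ are less than $\delta$, and $(a,b,\omega)$ is within $O(\delta)$ of $(e_q,1,\omega_*)$.

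So the orbit is within $O(\delta)$ of the beginning of the connection. That trajectory is in the interior of $\mathcal B_{q\cdot j}$ at some fixed time $T_0$. By Gronwall's inequality, the orbit follows it to within $O(\delta)$ for $\lceil T_0/\tau\rceil$ iterations. Meanwhile the levels change by $O(1)$, by (5). This proves (1). ∎

## 5 The training sets

An error function is a *positive* combination of the functions $\ell(u\cdot x)$, and no fixed offsets are available. On a half space, neither restriction matters.

**Lemma 3.** *Let $\mathcal K'$ be a compact box in $\{b>0\}$, invariant under a finite group of signed permutations, and let $k\ge1$. There is a dense linear subspace $\mathcal P$ of the invariant functions in $C^k(\mathcal K')$ with the following property. For $P\in\mathcal P$ and small $\epsilon>0$, there is a sum $\sum_i\beta_i\ell(u^i\cdot x)$ within $\epsilon$ of $P+\mathrm{const}$ in $C^k$. Its vectors $u^i$ are rational and form full orbits, its coefficients $\beta_i$ are positive rationals constant on orbits, and*
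$$\sum_i\beta_i|u^i|^2\le C_P\log^2(1/\epsilon).$$

**Proof.** Let $\mathcal U$ be the open cone of vectors $u$ with $u\cdot x>0$ on $\mathcal K'$. Consider the functions
$$P(x)=\int\ell(u\cdot x)f(u)\,du,$$
where $f$ is continuous, of any sign, and compactly supported in $\mathcal U$.

A continuous functional that annihilates all these functions annihilates $\ell(u\cdot x)$ for $u\in\mathcal U$, and hence for all $u$, by analyticity. Every Taylor coefficient of $\ell=2-2\tanh-\tanh'$ at $0$ is nonzero. Differentiating at $u=0$, we find that the functional annihilates all polynomials, so it is zero. These functions are therefore dense. By averaging, the invariant ones form a dense subspace $\mathcal P$ of the invariant functions.

The function $3\ell(s)+\ell(-s)-4$ vanishes at $0$ and decays exponentially as $s\to+\infty$. Hence
$$\int_0^\infty\big(3\ell(ts)+\ell(-ts)-4\big)\frac{dt}t$$
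converges and is independent of $s>0$. Restricting the integral to $\epsilon^2\le t\le C\log(1/\epsilon)$ changes it by $O(\epsilon^2)$ in $C^k$ on a given compact set of positive $s$.

Put $s=e\cdot x$, and integrate over a compact set of unit vectors $e\in\mathcal U$ that contains the directions of the support of $f$. We obtain a positive measure on the vectors $u$ that represents a constant up to $O(\epsilon^2)$. Its second moment is $O(\log^2(1/\epsilon))$.

Adding a fixed multiple of this measure to $f(u)\,du$ makes the latter nonnegative. Now take rational Riemann sums and average over the group. ∎

From now on, approximations in $v$ are made on an invariant rational box $\mathcal K'\subset\{b>0\}$ that contains $\mathcal K$ in its interior.

We take $w=\gamma\omega$, with $\gamma$ small and rational. The function $\gamma^2\Psi(w/\gamma,\sigma(v))$ is a positive combination of two examples, each fixed by $G$. Its descent flow in the weights $(v,w)$ is
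$$\dot\omega=-\partial_\omega\Psi,\qquad\dot v=O(\gamma^2). \tag{6}$$
No other example will involve $w$. Since $\ell$ has bounded derivatives, the estimates below are uniform in $\omega\in\mathbb R$. Finally, $h$ is the reciprocal of a large integer, and $\tau=h^2$.

### The on-line case

**Lemma 4.** *For every $\varepsilon>0$ there are a training set and a rate $\eta$, with $\eta L<\varepsilon$, for which one on-line pass is an admissible map.*

**Proof.** *Flows.* Follow, for time $h$ each, the flows of the gradients of
$$P_1,\ P_1^*,\ -P_1,\ -P_1^*,\ P_2,\ P_2^*,\ -P_2,\ -P_2^*. \tag{7}$$
Then follow $\nabla P_0$ for time $\tau$. By Taylor's formula and (3), the result is $\mathrm{id}+\tau(W+O(h))$ in $C^1$. Finish with the flow (6) for time $\tau$.

Before choosing $h$, replace $P_0,P_i,P_i^*$ by members of $\mathcal P$ so close in $C^4$ that (3) changes by less than $\delta/10$ in $C^1$. Then apply Lemma 3, with accuracy $h^2$, to the negatives of the nine potentials. This changes the composite map by $O(h^3)$.

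All ten flows are now descent flows of positive rational combinations of examples. For $\gamma$ and $h$ small, their composition is within $\tau\delta/2$, in $C^1$, of the $(v,\omega)$-part of $\mathrm{id}+\tau\widehat W$. Fix these choices.

*Steps.* Let $N_0$ be a common denominator of the coefficients, and put $\eta=\tau/(N_0N)$ with $N$ large. For a flow of duration $T$, list each orbit of examples $N_0\beta$ times, where $\beta$ is its coefficient. Repeat this list $NT/\tau$ times.

Call each occurrence of an orbit a *block*, and take one gradient step of size $\eta$ on each block. These steps commute with $G$. As $N\to\infty$, their composition converges in $C^1$ to that of the flows, by the convergence of Euler's method. There are $O(1/\eta)$ blocks, and
$$\eta\sum|u|^2=O(h\log^2(1/h)), \tag{8}$$
where the constant in (8) is independent of $h$ and $N$.

*One example at a time.* If the examples of a block are mutually orthogonal, an update by one does not affect the others. Presenting them in succession is then exactly the block step.

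We make them orthogonal as follows. For each block, and each ordered pair $(u,u')$ of distinct members, introduce a new coordinate. In it, give $u$ the entry $1$, give $u'$ the entry $-\frac12u\cdot u'$, and give all other examples the entry $0$. The new weights form $\xi$. The group permutes them, and each extended block is again an orbit.

At the end of the list, for each new basis vector $e$, present the pair of examples $e,-e$ a total of $\lfloor\Lambda\tau/(4\eta)\rfloor$ times. This treats all new coordinates separately and alike. So the whole pass commutes with $G$.

*Estimates.* The coordinates $\xi^{(i)}$ of block $i$ enter no other block. They alter that block's step in $(v,\omega)$, and its $(v,\omega)$-derivative, by $O(\eta|\xi^{(i)}|)$. The derivative of that step with respect to $\xi^{(i)}$ is $O(\eta)$. The increment of $\xi^{(i)}$ is itself $O(\eta)$ in $C^1$. By the Cauchy–Schwarz inequality over the $O(1/\eta)$ blocks, these effects total $O(\sqrt\eta)$ in $C^1$ on $|\xi|\le1$.

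Since $\ell(s)+\ell(-s)=2+2\tanh^2s$, the final examples act on $|\xi|\le2\varrho$ as
$$\xi\mapsto(1-\Lambda\tau)\xi,$$
with a $C^1$ error $O(\tau\varrho^2+\tau^2)+O(\sqrt\eta)$, and they move $0$ by $O(\sqrt\eta)$. The first error term has a constant depending only on $\Lambda$.

So the pass is admissible if $\varrho$ and $h$ were chosen small and $N$ is then large.

Finally, the new entries contribute to $\sum uu^{\mathsf T}$ a block diagonal matrix of norm $O(1)+\Lambda\tau/(2\eta)$. The cross terms at most double the total. With (8), this gives $\eta L<\varepsilon$ for $h$ small and $N$ large. ∎

### The batch case

Here a single invariant weight $\xi\in\mathbb R$ cycles through eight values and selects the potentials in turn. Let $S_0,\dots,S_7$ be $h$ times the functions in (7), each increased by
$$\frac\tau8\Big(P_0+\frac12\sum_{i=1,2}\big(|\nabla P_i|^2+|\nabla P_i^*|^2\big)\Big).$$

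Four successive gradient steps of size $h$ on $P,P^*,-P,-P^*$ have no first order term. Their second order term is
$$h^2\Big(\nabla^2P^*\,\nabla P-\nabla^2P\,\nabla P^*-\tfrac12\nabla\big(|\nabla P|^2+|\nabla P^*|^2\big)\Big).$$
So the eight maps $v\mapsto v+\nabla S_k(v)$ compose to $\mathrm{id}+\tau(W+O(h))$ in $C^1$. On $\mathcal B_{\rm halt}$ all the $S_k$ equal $-\frac\tau{16}|v-v_*|^2$, where $v_*=(e_{\rm halt},0,1)$.

Choose the following smooth functions:

- a partition of unity $\chi_0,\dots,\chi_7$ on $\mathbb R$, with $\chi_k=1$ within $\frac14$ of $k$;
- a compactly supported $C$, with $C'(s)=s+1$ within $\frac14$ of $0,\dots,6$, and $C'(s)=(1-\Lambda\tau)(s-7)$ within $\frac14$ of $7$;
- an invariant cutoff $\zeta(v)$, equal to $1$ for $|v-v_*|\le\alpha/4$ and to $0$ for $|v-v_*|\ge\alpha/2$.

For $\varepsilon_1\ll\tau$, put
$$\Phi(v,\xi)=\tfrac12|v|^2+\sum_k\chi_k(\xi/\varepsilon_1)S_k(v)+\varepsilon_1^2(1-\zeta(v))\,C(\xi/\varepsilon_1).$$
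Fix a rational $\varepsilon_2$ with $\varepsilon_1(8+\sup|C'|)\le\varepsilon_2<.001$, and let $\mathcal W=\mathcal K'\times[-\varepsilon_2,\varepsilon_2]$.

Use Lemma 3 to approximate $\frac12|(v,\xi)|^2-\Phi$ very closely in $C^3(\mathcal W)$, up to a constant, and add $\frac\tau8\gamma^2\Psi$. Clearing denominators writes the result as $\eta E$ for a training set. One batch step is then the map $\nabla\Phi$, plus the contribution of (6) and an arbitrarily small error.

Suppose first that $\zeta$ is replaced by $0$, with the same approximation error. Then $\xi$ moves through neighborhoods of $0,\varepsilon_1,\dots,7\varepsilon_1$ and returns multiplied by $1-\Lambda\tau$, up to that error. So the eighth iterate is admissible, with $\varrho=\varepsilon_1/10$. The true orbit agrees with this modified one until it meets the support of $\zeta$, which lies in $\mathcal B_{\rm halt}$.

In $\mathcal B_{\rm halt}$, for any $|\xi|\le\varepsilon_2$, the true step is
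$$v\mapsto v-\tfrac\tau8(v-v_*)+O(\tau\gamma^2+\varepsilon_1^2),$$
and it keeps $|\xi|\le\varepsilon_2$. So $v$ enters the ball where $\zeta=1$ and stays there. In that ball the step is a contraction in $(v,\xi)$, uniformly in $\omega$.

## 6 Diverging weights

**Proof of Theorem 1.** Take either training set of Section 5. All the required inequalities hold with room to spare, so they persist for $\eta$ in an open interval $I$. Fix a rational $\eta\in I$.

By Lemma 2, the number $\mu$ of Lemma 1 is computable. We can therefore compute the levels $c^0$ from $\nu$. Let $C_\nu$ be a small rational cube inside $\mathcal B_{\rm start}$ on which
$$|\log z_j+c_j^0|<1\quad\text{and}\quad|\xi|<\min(\varrho,\min_jz_j).$$
By Lemmas 1 and 2, an orbit starting in $C_\nu$ simulates $\mathcal M$ on the input $\nu$.

Suppose $\nu\notin H$. The orbit stays forever near the boxes and connections that do not involve *halt*. It is therefore bounded, with $\omega<0$. It passes between distinct boxes infinitely often, so it does not converge. This proves (a).

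Suppose $\nu\in H$. The orbit reaches $\mathcal B_{\rm halt}$. From some time on, $Y=(v,\xi)$ obeys
$$Y(t+1)=\Theta(Y(t),\omega(t)),$$
where $\Theta$ is a contraction in $Y$, uniformly in $\omega$, and $|\sigma|\le1$ at every update.

By (4), $\omega(t+1)-\omega(t)$ is positive, and it is bounded away from $0$ while $\omega$ is bounded. In the on-line case we use here that each of the two values of $\ell'$ varies only by a factor $1+O(\tau)$ while the examples of (6) are presented. Hence $\omega\to\infty$.

Now $\ell'(\omega+\sigma)\sim-16e^{-4(\omega+\sigma)}$ and $\ell'(-3\omega)=O(e^{-6\omega})$. So $\Theta(\cdot,\omega)$ converges uniformly to a contraction, and $Y(t)$ converges. It follows that
$$\omega(t+1)-\omega(t)=(K+o(1))\,e^{-4\omega(t)}$$
for some $K>0$. The increments of $e^{4\omega}$ thus tend to $4K$, so $e^{4\omega(t)}\sim4Kt$. Substituting back gives $t[\omega(t+1)-\omega(t)]\to\frac14$. Since $w=\gamma\omega$, this proves (b). ∎

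**Proof of Theorem 2.** Delete $w$ and its two examples from the batch construction. The same proofs give a fixed function $\eta_0E_0$ on $\mathcal W$, with constant $\mu_0$, for which the orbits from $C_\nu$ converge exactly when $\nu\in H$. We define $C_\nu$ using a number $\hat\mu$ within $.5\%$ of $\mu_0^\nu$.

By the last part of Lemma 2, one value of $\Delta$ serves for all invariant functions $C^3$-close to $\eta_0E_0$ on $\mathcal W$, and $\mu$ depends on them in a Lipschitz way. So there is a fixed rational $\epsilon>0$ such that $C_\nu$ keeps its property for all invariant functions within $\epsilon/(\nu+1)$ of $\eta_0E_0$, up to a constant.

The group $G$ acts faithfully, so there is an open set $O$ whose images under $G$ are disjoint and cover $\mathbb R^m$ up to a null set. Fix a finite union $X$ of closed rational cubes in $O\cap\{b>0,\ \xi>\varepsilon_2\}$ whose images cover $99\%$ of $[0,1]^m$.

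Let $x_\nu$ be the center of $C_\nu$. Define a function to be $\eta_0E_0$ on $\mathcal W$ and $\frac12|x-gx_\nu|^2$ on $gX$, for $g\in G$. These compact sets are disjoint, so the function has a smooth invariant extension.

By Lemma 3, some invariant $\eta E$ approximates its derivatives of orders one to three on these sets. We require an error smaller than both $\epsilon/(\nu+1)$ and the half-width of $C_\nu$. Such a training set can be found by enumeration, since strict bounds of this kind can be verified effectively.

The first step now sends $gX$ into $gC_\nu$. By equivariance, the orbit from there converges exactly when $\nu\in H$. ∎

We close with the consequences for extrapolation.

**Corollary.** *Fix either training set of Theorem 1 and a rational $\eta\in I$.*

1. *It is undecidable, given a rational $x(0)$, whether the weights diverge. This remains so under the promise that they are either bounded or obey the log rule (b).*
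2. *No computable function of the rational vector $x(0)$ bounds the first time at which $w(t)>0$, for all those $x(0)$ for which such a time exists.*
3. *If $x(0)$ is a standard Gaussian vector, the probability that $w(t)>0$ for some $t$ is not a computable real number.*

Note that $w>0$ says that the neuron classifies one fixed test input, a basis vector, as positive.

**Proof.** An algorithm as in 1, or a bound as in 2, applied to the center of $C_\nu$, would decide $H$.

For 3, let $\Omega$ be the event in question. It is a computably enumerable union of rational cubes. So the probabilities of $\Omega\cap C_\nu$ and of $\Omega\setminus\overline{C_\nu}$ can be computably approximated from below. If their sum, the probability of $\Omega$, were computable, then each would be computable, uniformly in $\nu$. But the first equals the positive, computable probability of $C_\nu$ when $\nu\in H$, and equals $0$ otherwise. This would decide $H$. ∎

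## 7 Conclusions

Even without hidden neurons, no general procedure can predict from a limited run whether discrete backpropagation will enter the logarithmic regime. For on-line learning, a small learning rate does not remove the obstacle.

Our training sets are large and exactly symmetric, and the arithmetic is exact. The theorems therefore limit what can be proved about all problems, and do not describe typical ones. The following questions remain open.

- Is divergence decidable for the continuous gradient system, or for batch learning with small $\eta L$?
- Does undecidability survive when the examples are presented in random order, or when the learning rate tends to zero?
- Is the symmetry necessary, or does the phenomenon occur on an open set of training sets?
- How few weights suffice?
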